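# How Many Features Does the Subspace Nullspace Property Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse subspace classification is usually run on linear features of the data. Existing theory gives a number of *random* features that is sufficient, but does not say whether features *learned* from the labeled data could be fewer. Since the subspace nullspace property (SNSP) is necessary as well as sufficient, it can rule out all feature maps at once. We show that the least number of features retaining the SNSP is, within a factor of two, the least dimension of a normed space containing an isometric copy of the norm generated by each class. For $n$ classes of $N$ random points in dimension $d$, over a wide range of parameters, both numbers equal $(1+o(1))\,d\log n/\log(N/d)$. Random features attain this value, so learning does not improve even the leading constant. Worst-case data admit essentially no compression when $n=o(\sqrt{d/\log d})$, and need $\Theta(\log n/\log\log n)$ features when $d$ is fixed. In contrast, if the columns are $\ell_2$-normalized after the feature map, then $2d$ features always suffice.

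## 1. Introduction

Data from several classes can often be modeled by assigning one low-dimensional subspace to each class. Sparse representation based classification (Wright et al., 2009) labels a test point by finding its representation of least $\ell_1$-norm in terms of the training points. The label is correct when the representation is *subspace-preserving*, meaning that it uses only points of the right class. This always happens for independent subspaces (Elhamifar & Vidal, 2009). However, $n$ independent subspaces of dimension $d$ occupy $nd$ dimensions, and in practice the data are first mapped to far fewer features.

The feature map can be random or learned. Random maps were advocated by Wright et al. (2009) and analyzed, for the related clustering problem, by Wang et al. (2015) and Heckel et al. (2017). Learned maps were proposed by Arpit et al. (2014) and Qiu & Sapiro (2015), among others. The available guarantees rest on sufficient conditions for recovery, which cannot show that a better map does not exist. We know of no earlier lower bound for learned maps that grows with the number of classes.

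Kaba et al. (2021) introduced a necessary and sufficient condition, the *subspace nullspace property* (SNSP). They expressed it through the symmetrized convex hulls of the classes, and observed that it is sensitive to how the columns are normalized. In this paper we ask how far a data matrix can be compressed before the SNSP must fail. Our contributions are the following.

- We show that the problem is equivalent, within a factor of two, to placing $n$ given normed spaces inside one normed space of least dimension (Thm. 1). This is a finite form of a problem of Mazur.
- For random data we find the optimal number of features, including its leading constant (Thm. 2). The lower bound covers every linear map, however it depends on the points and labels. A slightly weaker bound holds for all $n$ and $d$ (Thm. 3).
- For worst-case data we find the optimal number asymptotically when $n=o(\sqrt{d/\log d})$, within a factor $O((\log\log n)^2)$ when $n\ge e^d$, and within a constant factor when $d$ is fixed (Thm. 4).
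- We show that normalizing after the feature map reduces the answer to $2d$ for all data (Thm. 5), and that this gain requires ill-conditioned maps (Cor. 2).

## 2. Preliminaries and Problem Formulation

### 2.1. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, $\sigma$ for the uniform probability measure on the sphere, and $\gamma$ for the standard Gaussian measure. The vector $g$ is always standard Gaussian. An origin-symmetric convex body $K$ has gauge $\|\cdot\|_K$, support function $h_K$ and polar $K^\circ$. The symmetrized convex hull of a set, or of the columns of a matrix, is $\mathcal K(\cdot)$, with $\mathcal K(\emptyset)=\{0\}$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Recall that $\|M\|_*=\max_U\operatorname{tr}(U^\top M)$ over orthogonal $U$. The letters $c,C$ denote positive absolute constants.

We use the following facts. For the standard concentration and covering estimates, see Boucheron et al. (2013) and Vershynin (2018).

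**(F1)** If $f$ is $L$-Lipschitz, then $\mathbb E e^{\lambda(f(g)-\mathbb Ef(g))}\le e^{\lambda^2L^2/2}$. Hence $\operatorname{Var}f(g)\le L^2$, a one-sided deviation by $t$ has probability at most $e^{-t^2/2L^2}$, and the expected maximum of $k$ such centered variables is at most $L\sqrt{2\log k}$. An $m\times d$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt d+t$ with probability at most $e^{-t^2/2}$.

**(F2)** For a unit vector $e\in\mathbb R^d$, we have $\int e^{\lambda\langle x,e\rangle}d\sigma\le e^{\lambda^2/2d}$ and $\sigma\{|\langle x,e\rangle|>\varepsilon\}\le(1-\varepsilon^2)^{(d-1)/2}$. The latter follows by comparing each cap with the hemisphere on the same base.

**(F3)** An $\varepsilon$-separated subset of the unit ball of a $k$-dimensional normed space has at most $(1+2/\varepsilon)^k$ points.

**(F4)** The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967).

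**(F5)** Every symmetric convex body in $\mathbb R^d$ has a linear image $K$ with $d^{-1/2}B\subseteq K\subseteq B$ (John, 1948).

**(F6)** For $s\ge p\ge2$, any $s$ real polynomials of degree at most two in $p$ variables have at most $(100s/p)^p$ sign patterns (Matoušek, 2002, Thm. 6.2.1).

**(F7)** A real $k\times k$ matrix with unit diagonal and off-diagonal entries at most $\varepsilon$ in absolute value, where $k^{-1/2}\le\varepsilon<1/2$, has rank at least $c\log k/(\varepsilon^2\log(1/\varepsilon))$ (Alon, 2009).

### 2.2. Subspace Classification from Linear Features

Let $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$ be independent subspaces of dimension $d$, with $n\ge3$ and $d\ge2$. Let $\mathbf X$ have nonzero columns, partitioned into classes $\mathcal P_1,\dots,\mathcal P_n$ so that $\mathbf X_{\mathcal P_i}$ spans $\mathcal S_i$. Given a feature map $\Phi\in\mathbb R^{m\times D}$, a point $y$ is classified by solving
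$$\min_{\mathbf c}\|\mathbf c\|_1\quad\text{s.t.}\quad\Phi\mathbf X\mathbf c=\Phi y.\tag{1}$$

**Definition 1.** *The map $\Phi$ is* admissible *for $\mathbf X$ if, for every $i$ and every nonzero $y\in\mathcal S_i$, every solution of (1) has nonempty support contained in $\mathcal P_i$. The* feature dimension *$\mathfrak m(\mathbf X)$ is the least number of rows of an admissible map.*

By Kaba et al. (2021, Thm. 1), admissibility means that $\Phi$ is injective on each $\mathcal S_i$ and that $\Phi\mathbf X$ satisfies the SNSP. We study the following question.

> **(Q)** How large is $\mathfrak m(\mathbf X)$, and does the best feature map need fewer rows than a random one?

We identify each $\mathcal S_i$ with $\mathbb R^d$ through an orthonormal basis and put $K_i:=\mathcal K(\mathbf X_{\mathcal P_i})\subset\mathbb R^d$. The restriction of $\Phi$ to $\mathcal S_i$ is a matrix $A_i\in\mathbb R^{m\times d}$. Independence is used only to ensure that every tuple $(A_i)$ comes from some $\Phi$. Our lower bounds therefore hold for arbitrary subspaces.

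Question (Q) differs from the optimality of the Johnson–Lindenstrauss lemma (Larsen & Nelson, 2016). An admissible map need not preserve any distance or angle, and it may bring the subspaces arbitrarily close together. Indeed, if each class consists of just a basis, Thm. 1 gives $\mathfrak m(\mathbf X)\le2d$ for every $n$. A lower bound must therefore come from differences between the shapes of the $K_i$.

## 3. A Geometric Characterization of the Feature Dimension

We begin by restating the SNSP in terms of the class norms.

**Lemma 1.** *The map $\Phi$ is admissible if and only if, for all $(y_1,\dots,y_n)\ne0$ and all $i$,*
$$\sum_jA_jy_j=0\quad\Longrightarrow\quad\|y_i\|_{K_i}<\sum_{j\ne i}\|y_j\|_{K_j}.\tag{2}$$

*Proof.* Minimizing within each class turns (1), for $y\in\mathcal S_i$, into the minimization of $\sum_j\|z_j\|_{K_j}$ subject to $\sum_jA_jz_j=A_iy$. Admissibility says that the only minimizer is the tuple $z^*$ with $y$ in position $i$ and zeros elsewhere.

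If (2) holds and $z\ne z^*$ is feasible, then $\|z_i-y\|_{K_i}<\sum_{j\ne i}\|z_j\|_{K_j}$. Hence $\|y\|_{K_i}<\sum_j\|z_j\|_{K_j}$. Conversely, (2) is trivial when $y_i=0$. When $y_i\neq 0$, it follows by taking $y=y_i$ and comparing $z^*$ with the feasible tuple $z_i=0$, $z_j=-y_j$ for $j\neq i$. ∎

Condition (2) makes sense for any tuple $\mathbf K=(K_1,\dots,K_n)$ of symmetric convex bodies in $\mathbb R^d$, and so defines $\mathfrak m(\mathbf K)$. For $\kappa\ge1$, let $\mathfrak u_\kappa(\mathbf K)$ be the least $m$ for which some norm on $\mathbb R^m$ and some matrices $A_i$ satisfy
$$\kappa^{-1}\|y\|_{K_i}\le\|A_iy\|\le\|y\|_{K_i}\quad\text{for all }i\text{ and }y.\tag{3}$$
We put $\mathfrak u:=\mathfrak u_1$, and write $\mathfrak u_\kappa(\mathbf X)$ when the bodies come from $\mathbf X$. These numbers do not change when invertible linear maps are applied to the individual $K_i$.

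**Theorem 1.** *For every $\mathbf K$, we have $\mathfrak u(\mathbf K)\le\mathfrak m(\mathbf K)\le2\,\mathfrak u(\mathbf K)$.*

*Proof.* Suppose (2) holds. On the span of the images of the $A_j$, define $\|z\|:=\min\{\sum_j\|z_j\|_{K_j}:\sum_jA_jz_j=z\}$. The proof of Lemma 1 gives $\|A_iy\|=\|y\|_{K_i}$.

Conversely, suppose (3) holds with $\kappa=1$. Choose unit vectors $e_1,\dots,e_n\in\mathbb R^2$ with $\mu:=\max_{i\ne j}|\langle e_i,e_j\rangle|<1$, and use the maps $y\mapsto e_i\otimes A_iy$. If $\sum_je_j\otimes A_jy_j=0$, then $A_iy_i=-\sum_{j\ne i}\langle e_i,e_j\rangle A_jy_j$. Thus $\|y_i\|_{K_i}\le\mu\sum_{j\ne i}\|y_j\|_{K_j}$. The last sum is positive unless all the $y_j$ vanish, so (2) follows. ∎

The next result is our benchmark for random features. It is a version of the escape argument of Gordon (1988).

**Proposition 1.** *Let $0<\eta\le1/10$ and $rB\subseteq K_i\subseteq B$ for all $i$. Put $w=\sqrt d+\sqrt{2\log n}$. If the $K_i$ come from a matrix with $T$ columns, one may instead put $w=\sqrt{2\log(2T)}$. If*
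$$m\ge\frac{w^2}{(1-6\eta)^2r^2}\quad\text{and}\quad m\ge C_\eta(d+\log n),$$
*then independent standard Gaussian matrices $A_i$ satisfy (2) with probability at least $1-e^{-c_\eta m}$.*

*Proof.* By (F1), all the $A_j$ have norm at most $(1+\eta)\sqrt m$, except with probability $ne^{-\eta^2m/8}$. Fix $i$, condition on matrices $A_j$, $j\ne i$, that obey this bound, and put $Z=\operatorname{conv}\bigcup_{j\ne i}A_jK_j$. For $g\in\mathbb R^m$, (F1) gives $\mathbb Eh_Z(g)\le(1+\eta)\sqrt m\,w$ with either choice of $w$.

We have $\operatorname{dist}(g,Z/r)\ge|g|-h_Z(g/|g|)/r$. With $a=\mathbb E|g|\in[\sqrt{m-1},\sqrt m]$, this gives
$$\mathbb E\operatorname{dist}(g,Z/r)\ge a-(1-5\eta)m/a\ge4\eta\sqrt m.$$
Take an $\eta$-net of the sphere in $\mathbb R^d$. Except with probability $(3/\eta)^de^{-\eta^2m/2}$, every net point $y$ has $\operatorname{dist}(A_iy,Z/r)>3\eta\sqrt m$. The norm bound on $A_i$ then shows that $A_iy\notin Z/r$ for every unit vector $y$. Hence $A_iy\in Z$ implies $|y|<r$, and so $\|y\|_{K_i}<1$. By homogeneity this is (2) for the index $i$. A union bound completes the proof. ∎

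Combining Prop. 1 with (F5) and the trivial bound $nd$ gives the following.

**Corollary 1.** *Every tuple satisfies $\mathfrak m(\mathbf K)\le\min\{nd,\,Cd(d+\log n)\}$.*

## 4. The Feature Dimension of Random Data

In this section class $i$ consists of $N$ points $x_{i1},\dots,x_{iN}$, and all points are independent with law $\sigma$. This is the model of Soltanolkotabi & Candès (2012). We put $\rho:=N/d$ and assume
$$N\ge d^2\log^3n.\tag{4}$$
Our main result is the following.

**Theorem 2.** *Let $d\to\infty$, assume (4), and suppose that*
$$\frac{\log n}{\log\rho}\to\infty,\qquad\frac{\log n}{\sqrt{d\log\rho}}\to0.\tag{5}$$
*Put $m_*:=d\log n/\log\rho$. With probability tending to one,*
$$\mathfrak m(\mathbf X)=(1+o(1))\,m_*\qquad\text{and}\qquad\mathfrak u(\mathbf X)=(1+o(1))\,m_*.$$
*The upper bound is attained by independent Gaussian $A_i$. Moreover, $\mathfrak u_\kappa(\mathbf X)\ge(1-o(1))\,m_*/\kappa^2$ for every fixed $\kappa$.*

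For example, the theorem applies when $N=d^4$ and $\log^2d\le\log n\le\sqrt d$. The asymptotically optimal map does not depend on the points. When the subspaces are mutually orthogonal, it is simply a Gaussian matrix $\Phi$.

The lower bound has three steps. Dual vectors that are feasible for the sample remain feasible for most fresh points. Consequently, on most classes, each dual vector is a short vector plus a vector from a small polytope. This forces a certain matrix of rank at most $m$ to have large rank.

### 4.1. Dual Vectors and Fresh Points

Given $A=(A_1,\dots,A_n)$, call $v\in\mathbb R^m$ *feasible* if $A_i^\top v\in K_i^\circ$ for all $i$. These are the feasible points of the dual of (1). For a finite set $V\subset\mathbb R^m$, define
$$f_{i,V}(x):=\max_{v\in V}|\langle A_i^\top v,x\rangle|,\qquad\operatorname{err}_i(V):=\sigma\{f_{i,V}>1\},$$
with $f_{i,\emptyset}=0$.

If (3) holds, every functional of norm at most one is feasible. So for each $j$ and $y$ there is a feasible $v_j(y)$ with
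$$\langle A_j^\top v_j(y),y\rangle\ge\|y\|_{K_j}/\kappa.\tag{6}$$
The feasible set is a polyhedron, so we may take $v_j$ to be measurable with finitely many values.

**Lemma 2.** *Let $0<\alpha<1$ and $\alpha N\ge8md\log_2(200nN)$. With probability at least $1-N^{-n}$, every $A$ with at most $m$ rows satisfies*
$$\frac1n\sum_i\operatorname{err}_i(V)\le\alpha\quad\text{for every set }V\text{ of at most }n\text{ feasible vectors.}\tag{7}$$

*Proof.* We use the double sample of Vapnik & Chervonenkis (1971). By padding with zeros, assume that $A$ has $m$ rows and that $V$ is a list of $n$ vectors. Put $E_{A,V}:=\{(i,x):f_{i,V}(x)>1\}$.

If (7) fails, some $E_{A,V}$ contains no sample point, although its expected number of points from an independent second sample exceeds $\alpha nN\ge8$. By Chebyshev's inequality, it contains at least $\alpha nN/2$ points of the second sample with probability at least $1/2$.

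Pair the corresponding points of the two samples, and condition on the unordered pairs. Membership of these points in $E_{A,V}$ is determined by the signs of $4n^2N$ quadratic polynomials in the $nm(d+1)$ entries of $(A,V)$. By (F6), there are at most $(200nN)^{2nmd}\le2^{\alpha nN/4}$ membership patterns. Under random swaps within the pairs, a given pattern has no point in the first sample and at least $\alpha nN/2$ in the second with probability at most $2^{-\alpha nN/2}$. Thus (7) fails with probability at most $2^{1-\alpha nN/4}\le N^{-n}$. ∎

The next lemma is deterministic. It is in the spirit of Sudakov's inequality, and its proof uses the classical formula for translates of Gaussian measure.

**Lemma 3.** *Suppose $A$ satisfies (7). Let $\eta,t>0$, and put*
$$b=\sqrt d+3,\qquad\delta=\frac{(1+\eta)b}{t},\qquad\Gamma=\frac{1+\eta}{\eta},\qquad q=\tfrac13e^{-t^2/2-2t}.$$
*If $10\alpha qn>1$, there is a set $V$ of at most $n$ feasible vectors such that every feasible $v$ satisfies*
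$$A_i^\top v\in\delta B+\Gamma\,\mathcal K(A_i^\top V)\tag{8}$$
*for all but at most $20\alpha n$ indices $i$.*

*Proof.* Define the potential $\Psi(V):=\frac1n\sum_i\gamma\{f_{i,V}>(1+\eta)b\}$. Start from $V=\emptyset$. As long as some feasible $v$ violates (8) for more than $20\alpha n$ indices, add it to $V$. We show that each step raises $\Psi$ by at least $10\alpha q$. Since $\Psi\le1$, the size of $V$ then stays below $n$, and the process stops.

By (7), at most $10\alpha n$ indices have $\operatorname{err}_i(V)>1/10$. For every other index, (F1) gives
$$\gamma\{f_{i,V}>b\}\le\operatorname{err}_i(V)+\mathbb P(|g|>b)\le0.1+e^{-9/2}<0.12.\tag{9}$$
So more than $10\alpha n$ indices satisfy (9) and violate (8). Fix one, and put $\psi=A_i^\top v$. By separation, there is a unit vector $e$ with $\langle\psi,e\rangle>\delta+\Gamma f_{i,V}(e)$. The vector $y:=(1+\eta)b\,e/\langle\psi,e\rangle$ satisfies
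$$|y|\le t,\qquad f_{i,V}(y)\le\eta b,\qquad\langle\psi,y\rangle=(1+\eta)b.$$

Let $G:=\{x:f_{i,V}(x)\le b,\ \langle\psi,x\rangle>0,\ \langle e,x\rangle\le2\}$. Then $\gamma(G)\ge0.5-0.12-0.03>1/3$, and therefore
$$\gamma(y+G)=\int_G\exp\big(-\langle y,x\rangle-|y|^2/2\big)\,d\gamma(x)\ge q.$$
On $y+G$ we have $f_{i,V}\le(1+\eta)b<f_{i,V\cup\{v\}}$. Hence the $i$th summand of $\Psi$ grows by at least $q$. No summand decreases, which proves the claim. ∎

### 4.2. The Sharp Threshold

We need two estimates of the type proved by Gluskin (1989). We include proofs because the constants matter. Put
$$R:=\sqrt{d/(2\log\rho)}.$$
Note that (4) and (5) imply $\rho\ge d$, $\log N\le2\log\rho=o(d)$, and $\log n=o(d)$.

**Lemma 4.** *Under (4) and (5), with probability tending to one, every $i$ satisfies*
$$K_i\supseteq(1-o(1))R^{-1}B\qquad\text{and}\qquad\mathbb E_g\|g\|_{K_i}\ge(1-o(1))R\sqrt d.$$

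*Proof.* Fix $\eta\in(0,1)$ and put $s=(1-\eta)\sqrt{2\log\rho}$. The events $|g_1|\ge s$ and $\sum_{k\ge2}g_k^2\le d$ are independent. For large $d$, their probabilities are at least $3\rho^{\eta-1}$ and $1/3$. So for every unit vector $e$,
$$\sigma\big\{|\langle x,e\rangle|\ge s/\sqrt{s^2+d}\big\}\ge\rho^{\eta-1}.$$
Apply this on a $(1/d)$-net of the sphere. Except with probability $n(3d)^d\exp(-d\rho^\eta)=o(1)$, each $h_{K_i}$ is at least $s/\sqrt{s^2+d}-1/d=(1-\eta-o(1))/R$ on the whole sphere.

Next put $\tau=\sqrt{2\log(\rho/\eta^2)}$. By (F4), $\gamma(\tau K_i^\circ)\ge(1-e^{-\tau^2/2})^N\ge e^{-2\eta^2d}$. Let $\varphi=\operatorname{dist}(g,\tau K_i^\circ)$. By (F1), $\mathbb P(\varphi=0)\le e^{-(\mathbb E\varphi)^2/2}$ and $\operatorname{Var}\varphi\le 1$, so $\mathbb E\varphi^2\le4\eta^2d+1$. Testing $g$ against its nearest point in $\tau K_i^\circ$ gives $\tau\|g\|_{K_i}\ge|g|^2-|g|\varphi$. Therefore
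$$\mathbb E\|g\|_{K_i}\ge\big(d-\sqrt{d(4\eta^2d+1)}\big)/\tau=(1-2\eta-o(1))R\sqrt d.$$
Both claims follow because $\eta$ is arbitrary. ∎

*Proof of Thm. 2.* For the upper bound, apply Prop. 1 with $r=(1-o(1))/R$ and $w^2=2\log(2nN)$. Then $w^2/r^2=(1+o(1))m_*$, and $m_*/(d+\log n)\to\infty$.

By Thm. 1, it remains to bound $\mathfrak u_\kappa$ from below. Put $\alpha=1/\log n$. Lemma 2 applies with $\lfloor m_*\rfloor$ rows, because $\alpha N\ge d^2\log^2n$ while $m_*d\log(nN)=O(d^2\log^2n/\log\rho)$. Fix data for which Lemmas 2 and 4 hold, and suppose (3) holds in dimension $m\le m_*$. Every feasible $v$ satisfies $|A_i^\top v|\le R'$, where $R'=(1+o(1))R$.

Fix $\eta\in(0,1)$ and put $t=(1-\eta)\sqrt{2\log n}$. Then $\alpha qn\to\infty$, so Lemma 3 provides a set $V$. With $k:=\log n/\log\rho$,
$$\frac{\delta^2}{R^2}=\Big(\frac{1+\eta}{1-\eta}\Big)^2\,\frac{1+o(1)}{k}.\tag{10}$$
In particular, $\delta\le R'\le b$ for large $d$.

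*Step 1: a block matrix of low rank.* With $v_j$ as in (6), define the $d\times d$ matrices
$$M_{ij}:=A_i^\top\,\mathbb E\big[v_j(g)g^\top\big].$$
By (6) and Lemma 4, $\operatorname{tr}M_{jj}\ge(1-o(1))R\sqrt d/\kappa$.

*Step 2: splitting the blocks.* Write $A_i^\top v_j(g)=z_{ij}(g)+p_{ij}(g)$ as follows. If $\operatorname{err}_i(V)\le1/10$ and (8) holds for $v_j(g)$, take $|z_{ij}|\le\delta$ and $p_{ij}\in\Gamma\mathcal K(A_i^\top V)$. Otherwise take $p_{ij}=0$. For each $j$ and $g$, the second case occurs for at most $30\alpha n$ indices $i$.

Now $M_{ij}=H_{ij}+Q_{ij}$, where $H_{ij}=\mathbb E[z_{ij}g^\top]$ and $Q_{ij}=\mathbb E[p_{ij}g^\top]$. Bessel's inequality gives $\|H_{ij}\|_F^2\le\mathbb E|z_{ij}|^2$. Hence
$$\|H_{ij}\|_F\le R',\qquad\frac1n\sum_i\|H_{ij}\|_F^2\le\delta^2+30\alpha R'^2.\tag{11}$$

If $\operatorname{err}_i(V)>1/10$, then $Q_{ij}=0$. Otherwise $f_{i,V}(g)$ has median at most $b$ by (9). It has standard deviation at most $R'$ by (F1), so its mean is at most $2b$. In both cases,
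$$\|Q_{ij}\|_*=\max_U\mathbb E\langle p_{ij}(g),Ug\rangle\le2\Gamma b,\tag{12}$$
where we used $\langle p_{ij}(g),Ug\rangle\le\Gamma f_{i,V}(Ug)$.

*Step 3: comparing trace and rank.* By (5), $k=o(R)$. Put $s=\lceil\sqrt{kR}\rceil$, so that $k=o(s)$ and $s=o(R)$. For indices $i_1,\dots,i_s$, with repetitions allowed, form the block matrix $M=(M_{i_ai_{a'}})_{a,a'\le s}$, and form $H$ and $Q$ likewise. Averaging over independent uniform indices and using (11), we find a choice with
$$\|H\|_F^2\le sR'^2+s^2(\delta^2+30\alpha R'^2).$$

The matrix $M$ factors through $\mathbb R^m$, so its rank is at most $m$. If $\Pi$ is the orthogonal projection onto its column space, then (12) gives
$$\operatorname{tr}M=\operatorname{tr}(\Pi H)+\operatorname{tr}(\Pi Q)\le\sqrt m\,\|H\|_F+2s^2\Gamma b.$$
Dividing by $sR\sqrt d$ yields
$$\frac{1-o(1)}{\kappa}\le\sqrt{\frac md}\,\sqrt{\frac{\delta^2}{R^2}+O\Big(\frac1s+\alpha\Big)}+O\Big(\frac{\Gamma s}{R}\Big).$$
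Both $1/s$ and $\alpha$ are $o(1/k)$, and the last term tends to zero. By (10),
$$m\ge(1-o(1))\Big(\frac{1-\eta}{1+\eta}\Big)^2\frac{dk}{\kappa^2}.$$
Since $dk=m_*$ and $\eta$ is arbitrary, the theorem follows. ∎

### 4.3. A Bound for All Numbers of Classes

Condition (5) can be dropped at the cost of one logarithmic factor.

**Theorem 3.** *For all $d\ge2$, $n\ge3$ and $N$ satisfying (4), with probability at least $1-N^{-n}$,*
$$\mathfrak m(\mathbf X)\ge\mathfrak u(\mathbf X)\ge\frac{c\,d\log n}{\log N\cdot\log(2+d/\log N)}.$$

*Proof.* Since $\mathfrak u\ge d$, we may assume $n>N$. We may also assume that $m:=\mathfrak u(\mathbf X)$ is at most $c_1d\log n/\log N$, for a small constant $c_1$. By (4), Lemma 2 applies with $\alpha=1/10$ to all dimensions up to this value. Fix data satisfying its conclusion, and an isometric embedding $(A_i)$.

Put $a=2\log(10N)/(d-1)$ and $\varepsilon=\sqrt{1-e^{-a}}$. Draw independent fresh points $y_1,\dots,y_n$ from $\sigma$, and let $w_j=v_j(y_j)$. Call $i$ *good* if
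$$\|y_i\|_{K_i}\ge1/\varepsilon\qquad\text{and}\qquad|\langle A_i^\top w_j,y_i\rangle|\le1\ \text{ for all }j\ne i.$$

Since $\|y_i\|_{K_i}\ge1/\max_k|\langle y_i,x_{ik}\rangle|$, the first condition fails with probability at most $1/10$ by (F2). Since $y_i$ is independent of $(w_j)_{j\ne i}$, the second fails with probability at most $\mathbb E\operatorname{err}_i(\{w_1,\dots,w_n\})$. By (7), these last probabilities sum to at most $n/10$. So some outcome has $n'\ge4n/5$ good indices.

Restrict the matrix $(\langle w_j,A_iy_i\rangle)_{i,j}$ to the good indices, and divide each row by its diagonal entry. The result has rank at most $m$, unit diagonal, and off-diagonal entries at most $\varepsilon\le\sqrt a$ in absolute value.

If $a<1/4$, then (F7) applies because $a\ge2/d\ge1/n'$. It gives $m\ge c\log n/(a\log(1/a))$. If $a\ge1/4$, the rows lie in the unit $\ell_\infty$-ball and are separated by $1-\varepsilon\ge e^{-a}/2$. Then (F3) gives $n'\le(1+4e^a)^m$, so $m\ge c\log n/a$. The theorem follows since $a$ is comparable to $(\log N)/d$. ∎

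**Relation with results for random projections.** For sparse subspace clustering of orthogonal subspaces, Heckel et al. (2017, Thm. 2) show that on the order of $(d+\log n)\log^2(nN)/\log\rho$ random features suffice. Their optimality statement concerns the order $d$, below which the problem is ill-posed. The order $d\log n/\log\rho$ appears as a sufficient ambient dimension for clustering random subspaces in Soltanolkotabi & Candès (2012). Thm. 2 shows that, for recovery of all test points, this quantity is both sufficient and necessary with constant one. It remains necessary when the subspaces are positioned after the sample has been seen.

## 5. The Feature Dimension of Worst-Case Data

Let $\mathfrak M(n,d)$ be the maximum of $\mathfrak m(\mathbf X)$ over all data matrices. Let $\mathfrak U(n,d)$ be the maximum of $\mathfrak u(\mathbf K)$ over all tuples of bodies. Thus any $n$ normed spaces of dimension $d$ embed isometrically in a common space of dimension $\mathfrak U(n,d)$, and no smaller number has this property.

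**Theorem 4.** *Let $F$ be either $\mathfrak M$ or $\mathfrak U$, and put $L=\log(d\log n)$.*

*(a) $nd-Cn^2\sqrt{d\log d}\le F(n,d)\le nd$.*

*(b) $\dfrac{c\,d\log n}{L\log(2+d/L)}\le F(n,d)\le Cd(d+\log n)$.*

*(c) For fixed $d$ and $n\to\infty$,*
$$(cd-o(1))\frac{\log n}{\log\log n}\le F(n,d)\le(4d^2+o(1))\frac{\log n}{\log\log n}.$$

By (a), there are data with $n=o(\sqrt{d/\log d})$ classes from which only a vanishing fraction of the dimensions can be removed. The bounds in (b) differ by a factor $O((\log\log n)^2)$ when $n\ge e^d$.

*Proof.* By Thm. 1, it suffices to prove the upper bounds for $\mathfrak m(\mathbf K)$ with arbitrary $\mathbf K$, and the lower bounds for $\mathfrak u(\mathbf X)$ with some $\mathbf X$. Cor. 1 gives the upper bounds in (a) and (b). Thm. 3 with $N=\lceil d^2\log^3n\rceil$ gives the lower bounds in (b) and (c).

*Lower bound in (a).* We may assume that $d$ is large and $n\le\sqrt d$. We use random norms in the manner of Gluskin (1981). Let $N=d^4$, draw independent vectors $\theta_{ik}$ from $\sigma$ for $i\le n$ and $k\le N$, and set
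$$\|y\|_{K_i}:=\max_k|\langle\theta_{ik},y\rangle|.$$
The columns of class $i$ are the vertices of $K_i$.

Put $\Sigma_i=\frac1N\sum_k\theta_{ik}\theta_{ik}^\top$. Since $\mathbb E\|\Sigma_i-I/d\|_F^2\le1/N$, all the $\Sigma_i$ satisfy $\Sigma_i\succeq I/(2d)$, except with probability $4n/d^2$. We claim that, with probability tending to one, all $i\ne j$ and all orthogonal $U$ satisfy
$$\frac1N\sum_k\|U\theta_{jk}\|_{K_i}\le\beta:=\frac{\sqrt{2\log(2N)}+2}{\sqrt d}.\tag{13}$$
Given $K_i$ and $U$, the summands are independent and lie in $[0,1]$. By (F2), their mean is at most $\sqrt{2\log(2N)/d}$. Hoeffding's inequality bounds the probability that the average exceeds its mean by $d^{-1/2}$ by $e^{-2d^3}$. The average is 1-Lipschitz in $U$ for the operator norm, and the orthogonal group has a $d^{-1/2}$-net of size at most $(3\sqrt d)^{d^2}$. A union bound proves the claim.

Fix such data and an isometric embedding $(A_i)$ into $\mathbb R^m$. By the Hahn–Banach theorem, there are functionals $v_{jk}$ of norm at most one with $A_j^\top v_{jk}=\theta_{jk}$. Let $M$ be the $nd\times nd$ matrix with blocks
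$$M_{ij}=A_i^\top\,\frac1N\sum_kv_{jk}\theta_{jk}^\top.$$
Its rank is at most $m$, and $M_{jj}=\Sigma_j$. Since $\langle A_i^\top v_{jk},U\theta_{jk}\rangle\le\|U\theta_{jk}\|_{K_i}$, (13) gives $\|M_{ij}\|_*\le\beta$ for $i\ne j$. If $\Pi$ is the orthogonal projection onto the kernel of $M$, then
$$0=\operatorname{tr}(M\Pi)\ge\frac{nd-m}{2d}-n^2\beta.$$
This proves (a).

*Upper bound in (c).* The idea is that classes with similar norms can be placed at a small angle to each other. By (F5), assume $|y|\le\|y\|_{K_i}\le\sqrt d\,|y|$. Put $\delta=(\log n)^{-1/(2d)}$.

Record the values of each norm, rounded down to multiples of $\delta/2$, on a $\delta/(4\sqrt d)$-net of the sphere. This sorts the classes into $J$ groups, where $\log J=O_d(\delta^{-d}\log(1/\delta))$ by (F3). Two norms in the same group differ by at most $\delta$ on the sphere, so they satisfy $\|y\|_{K_i}\le(1+\delta)\|y\|_{K_j}$.

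Put $\tau=1/(4\sqrt d)$ and $t=\sqrt{2\delta/\tau}$, so that $t<1$ for large $n$. Greedy selection and (F2) provide:

- unit vectors $a_1,\dots,a_J\in\mathbb R^{k_1}$ with pairwise inner products at most $\tau$ in absolute value, where $k_1=O_d(1+\log J)$;
- unit vectors $b_1,\dots,b_n\in\mathbb R^{k_2}$ at pairwise distance at least $t$, where $k_2=1+\lceil\log n/\log(1/t)\rceil$.

For a class $i$ in group $l$, set $e_i=(\sqrt{1-\tau}\,a_l,\sqrt\tau\,b_i)$. Classes in different groups have $|\langle e_i,e_j\rangle|\le2\tau$. Distinct classes in the same group have $0\le\langle e_i,e_j\rangle\le1-\delta$. In both cases,
$$|\langle e_i,e_j\rangle|\,\|y\|_{K_i}\le\mu\|y\|_{K_j},\qquad\mu:=\max\{1/2,\,1-\delta^2\}<1.$$

Take $A_iy=e_i\otimes y$. A relation $\sum_jA_jy_j=0$ gives $y_i=-\sum_{j\ne i}\langle e_i,e_j\rangle y_j$, and (2) follows. The number of features is $d(k_1+k_2)=(4d^2+o(1))\log n/\log\log n$. ∎

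**Relation with results on universal normed spaces.** Mazur asked, in Problem 41 of the Scottish Book, for a finite-dimensional space containing all normed planes. Grünbaum (1958) excluded dimension three, and Bessaga (1958) excluded every finite dimension. Klee (1960) studied the analogous question for polytopes with a bounded number of vertices.

The closest quantitative tool we know is a comparison of metric entropies (Bronshtein, 1976; Pisier, 2015). For fixed $d$, it can also give a lower bound of order $\log n/\log\log n$. For large $d$, it counts $\exp(O(md\log d))$ subspaces of an $m$-dimensional space up to constant distortion (Pisier, 2015, Lemma 1.2), which yields only $m\ge c\log n/(d\log d)$. Thms. 2 and 3 place the factor $d$ in the numerator.

## 6. The Effect of Normalization

So far the columns of $\Phi\mathbf X$ have been left as they are. Given a norm $\nu$ on $\mathbb R^m$, let $(\Phi\mathbf X)_\nu$ be the matrix obtained by scaling each column to unit $\nu$-norm. This step removes the dependence on $n$ altogether.

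**Theorem 5.** *Let $\nu$ be a strictly convex norm on $\mathbb R^{2d}$, such as $\ell_p$ with $1<p<\infty$, or any norm on $\mathbb R^{3d}$. For every $\mathbf X$ there is a map $\Phi$ into this space, injective on each $\mathcal S_i$, such that $(\Phi\mathbf X)_\nu$ satisfies the SNSP. No normalization permits fewer than $2d$ features.*

*Proof.* Split the feature space as $W_1\oplus\dots\oplus W_d$, with summands of dimension two or three, respectively. In each $W_k$, choose $\nu$-unit vectors $u_{1k},\dots,u_{nk}$ such that the points $\pm u_{ik}$ are distinct vertices of their convex hull. If the unit ball of $W_k$ has infinitely many extreme points, choose among those. Otherwise it is a three-dimensional polytope, and we use points on a small circle inside a facet.

There are then $\mu<1$ and functionals $\phi_{ik}$, vanishing on the other summands, with $\phi_{ik}(u_{ik})=1$ and $|\phi_{ik}(u_{jk})|\le\mu$ for $j\ne i$.

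Choose a basis $x_{i1},\dots,x_{id}$ of $\mathcal S_i$ among its columns, and set $\Phi x_{ik}=t^ku_{ik}$. After normalization, $x_{ik}$ becomes $u_{ik}$. As $t\to\infty$, any other normalized column of class $i$ tends to $\pm u_{ik}$, where $k$ indexes its last nonzero coordinate in this basis. So for large $t$, every normalized column $z$ outside class $i$ satisfies $\sum_k|\phi_{ik}(z)|\le(1+\mu)/2$.

The map $z\mapsto\sum_k\phi_{ik}(z)u_{ik}$ is the identity on $\Phi\mathcal S_i$. It sends the symmetrized hull of every other normalized class into $(1+\mu)/2$ times that of class $i$. Applying it to a linear relation among the classes gives (2) for the normalized data.

Finally, (2) forces the $d$-dimensional spaces $\Phi\mathcal S_i$ to meet pairwise only at the origin, so $m\ge2d$. ∎

The map in this proof is very ill-conditioned. For random data, ill-conditioning cannot be avoided.

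**Corollary 2.** *Fix $\kappa\ge1$. In the setting of Thm. 2, the following holds with probability tending to one. If $\Phi$ has condition number at most $\kappa$ on each $\mathcal S_i$ and $(\Phi\mathbf X)_{\ell_2}$ satisfies the SNSP, then $m\ge(1-o(1))\,m_*/\kappa^2$.*

*Proof.* The normalizing factors within a class differ by a ratio of at most $\kappa$. So the hulls $K_i'$ of the rescaled classes satisfy $\lambda_iK_i\subseteq K_i'\subseteq\kappa\lambda_iK_i$ for some $\lambda_i>0$. By the proof of Thm. 1, the $A_i$ embed the norms $\|\cdot\|_{K_i'}$ isometrically in one space. Hence the maps $\lambda_iA_i$ satisfy (3), and Thm. 2 applies. ∎

## 7. Conclusion

We have studied the least number of linear features for which a data matrix retains the SNSP. It is governed by the smallest normed space that contains all the class norms. For random data in the range (4)–(5), it equals $(1+o(1))\,d\log n/\log(N/d)$, and random features are asymptotically optimal. Normalizing after an ill-conditioned learned map reduces it to $2d$.

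Three cases remain unresolved. Outside (5), our lower bound for random data loses a logarithmic factor. We do not treat samples smaller than (4), although the case $N=d$ shows that some lower bound on $N$ is needed. For worst-case data with $\sqrt d\le n\le e^d$, Thm. 4 places the answer between $cd^{3/2}/\sqrt{\log d}$ and $Cd^2$, but does not determine its order.
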